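# The Second-Order Bias of the Oracle Estimator in the Cox Model with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine the second-order term of the nonparametric maximum likelihood estimator of the Cox regression coefficients under mixed case interval censoring. This estimator is the oracle that penalized variable selection methods imitate. If the least favorable direction is Lipschitz, the term is a deterministic vector of order $n^{-2/3}$, given explicitly through the expected maximum of Brownian motion with parabolic drift. Unless this vector vanishes, the normal approximation has error of exact order $n^{-1/6}$. For current status data inspected independently of the covariates, the term inflates a nonzero effect. A half-sample jackknife with weight $2^{2/3}$ removes it. If the least favorable direction has jumps, the second-order term is random, and we find its limit law.

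*Key words and phrases:* Bias correction, Cox model, interval censoring, oracle property, profile likelihood.

## 1. Introduction

In studies of chronic disease, onset is often known only to lie between two examinations. Covariate effects are then commonly estimated by the nonparametric maximum likelihood estimator (NPMLE) in the Cox model. Although the baseline is estimated only at rate $n^{-1/3}$, the coefficient estimator is asymptotically normal and efficient (Huang, 1996; Murphy and van der Vaart, 2000; Zeng, Mao and Lin, 2016).

Pak et al. (2024) studied penalized versions of this estimator in ultra-high dimension. Their benchmark is the oracle, that is, the NPMLE computed from the relevant covariates alone. Their supplementary tables show a pattern that first-order theory does not address. Of the 144 Monte Carlo means reported for the oracle, 137 exceed the true coefficient in absolute value, and the other seven equal it to two decimals. This raises the question studied here: how biased is the oracle itself, and in which direction?

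The closest result is due to Cheng and Kosorok (2008, Theorem 2 and Example 2). For current status data, they showed that the NPMLE differs from its efficient linear approximation by $O_P(n^{-2/3})$. They conjectured that their error rates are sharp, with nondegenerate random limits. In monotone problems without a regression parameter, $n^{-2/3}$ is the order of the gap between a cumulative process and its least concave majorant, whose pointwise and integrated limits are known (Wang, 1994; Durot and Tocquet, 2003; Kulikov and Lopuhaä, 2008; Lopuhaä and Musta, 2018). Dai et al. (2020) bounded the pointwise bias of isotonic regression. We know of no earlier determination of the bias of the regression coefficients.

We go beyond this work in three ways. First, we replace the bound of Cheng and Kosorok by an exact expansion, and we allow a random number of inspections. Their rate is attained, but under their smoothness assumption the limit is a constant, so the conjectured nondegeneracy fails. It does hold when the least favorable direction jumps. Second, for current status data we determine the direction of the bias. Third, we remove the bias without smoothing or tuning.

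The results on concave majorants do not apply directly, because with several inspections the baseline estimator is not the slope of an explicit process. We instead compute the optimal value of a family of isotonic quadratic problems. Differentiating that value gives all the limits needed, and they hold for approximate maximizers as well. The baseline estimator, after clipping, is such an approximate maximizer.

Section 2 describes the estimators, Section 3 states the results, Section 4 illustrates their size, and Section 5 concludes. The proofs are in the Supplementary Material.

We write $\mathbb P_n$ and $P$ for the empirical and true measures, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L_2$ norm on the inspection window. Positive constants $c,C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. We write $X_n=\bar o(a_n)$ if, for every $\epsilon>0$, $|X_n|\le\epsilon a_n$ w.o.p.

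## 2. Methodology

### 2.1 Set-up

Let $T$ be a failure time and $Z\in\mathbb R^s$ a covariate vector, with $s$ fixed. Let $\Lambda_0$ be the cumulative baseline hazard, $\phi_0=\log\Lambda_0$, and $F(x)=1-\exp(-e^x)$. The Cox model is
$$
P(T\le t\mid Z)=F\{\phi_0(t)+\beta_0^\top Z\}.
$$
A subject is inspected at times $V_1<\dots<V_K$ in a finite interval $[\zeta,\tau]$, where $K\ge1$ and $(K,V)$ is independent of $T$ given $Z$. We observe $n$ independent copies of $(Z,K,V,J)$, where $J=\#\{k:V_k<T\}$. Current status data correspond to $K=1$.

### 2.2 Likelihood

For $x_1\le\dots\le x_K$, let
$$
\ell(x)=\log\{F(x_{J+1})-F(x_J)\},\qquad x_0=-\infty,\quad x_{K+1}=\infty .
$$
Subscripts on $\ell$ denote partial derivatives, with $\ell_k=0$ when $x_k$ is infinite. Put $x_k(\beta,\phi)=\phi(V_k)+\beta^\top Z$. The log profile likelihood is
$$
l_{pn}(\beta)=\max_\phi\ \mathbb P_n\ell\{x(\beta,\phi)\},
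$$
where $\phi$ ranges over all nondecreasing maps from $[\zeta,\tau]$ to $[-\infty,\infty]$. A maximizer $\hat\phi_\beta$ exists by compactness.

Since $F'$ is log-concave, $\ell$ is concave (Pratt, 1981), and hence so is $l_{pn}$. The smooth function $\beta'\mapsto\mathbb P_n\ell\{x(\beta',\hat\phi_\beta)\}$ touches $l_{pn}$ from below at $\beta$. Therefore $l_{pn}$ is differentiable, with
$$
\dot l_{pn}(\beta)=\mathbb P_n\,Z\sum_k\ell_k\{x(\beta,\hat\phi_\beta)\}.\tag{2.1}
$$
The NPMLE $\hat\beta$ is a maximizer of $l_{pn}$. To give it moments, we set it to zero if it does not exist or has norm greater than $n$.

### 2.3 Bias correction

For even $n$, split the sample at random into halves, with NPMLEs $\hat\beta^{(1)}$ and $\hat\beta^{(2)}$. Define
$$
\hat\beta^{\rm jack}=\frac{2^{2/3}\hat\beta-(\hat\beta^{(1)}+\hat\beta^{(2)})/2}{2^{2/3}-1}.\tag{2.2}
$$
This is a generalized jackknife (Schucany, Gray and Owen, 1971). Theorem 2 explains why $2^{2/3}$ replaces the usual weight 2.

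## 3. Theoretical properties

**Condition 1.** $Z$ is bounded. On $[\zeta,\tau]$, $\phi_0$ is finite and its difference quotients lie between two positive constants.

**Condition 2.** $V_{k+1}-V_k\ge\eta$ for a constant $\eta>0$. The measure $E\sum_kI(V_k\in\cdot)$ has a density bounded away from zero and infinity on $[\zeta,\tau]$. The measure $E\sum_{k<K}I\{(V_k,V_{k+1})\in\cdot\}$ has a bounded density.

These conditions make $K$ bounded and keep $p_j=P(J=j\mid Z,K,V)$, $0\le j\le K$, away from zero. Write $x^0=x(\beta_0,\phi_0)$ and $S_k=\ell_k(x^0)$, so that $E(S_k\mid Z,K,V)=0$.

A *mark* $\xi=(\xi_1,\dots,\xi_K)$ is a bounded function of one observation. We denote by $\langle\xi_k\rangle(t)$ the density of $E\sum_k\xi_kI(V_k\in dt)$, and call $\xi$ *centered* if this density is zero. The local information $D=\langle S_k^2\rangle$ is bounded away from zero and infinity. Since $S_jS_k=0$ for $|j-k|>1$,
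$$
Q(\delta,\delta'):=E\Big\{\sum_jS_j\delta(V_j)\sum_kS_k\delta'(V_k)\Big\}=\int D\delta\delta'-\int\delta' A\delta,\tag{3.1}
$$
where $A$ is an integral operator with a bounded symmetric kernel $A(t,u)$. In particular, $A$ is compact.

Put $\dot p_j=F'(x^0_{j+1})\delta(V_{j+1})-F'(x^0_j)\delta(V_j)$, with the two end terms set to zero. The Cauchy–Schwarz inequality and telescoping give
$$
Q(\delta,\delta)=E\sum_j\dot p_j^2/p_j\ge E\Big(\sum_j|\dot p_j|\Big)^2\ge c\|\delta\|^2.\tag{3.2}
$$
Hence there is a unique $h\in L_2^s$, the least favorable direction, such that
$$
\tilde\ell=\sum_k\{Z-h(V_k)\}S_k\quad\text{satisfies}\quad\langle\tilde\ell S_k\rangle=0.\tag{3.3}
$$
Here $\tilde\ell$ is the efficient score, and $\mathcal I=P\tilde\ell\tilde\ell^\top$ is the efficient information.

**Condition 3.** $\mathcal I$ is nonsingular.

**Condition 4.** $h$ is Lipschitz.

**Condition 5.** $h=h_c+\sum_{j=1}^N\Delta_j1_{(t_j,\tau]}$, where $h_c$ is Lipschitz, $N\ge1$, $\Delta_j\neq0$, and the $t_j\in(\zeta,\tau)$ are distinct. At each $t_j$, $\phi_0$ is differentiable, and both $D$ and $t\mapsto A(t,\cdot)\in L_2$ have one-sided limits.

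Condition 4 follows from Conditions 1 and 2 for smooth designs. It suffices that the conditional densities of $(V_k,V_{k+1})$ given $(Z,K)$ be uniformly bounded and Lipschitz on $\{\zeta\le t,\ t+\eta\le u\le\tau\}$, and that the density of $V_1$ be so on $[\zeta,\tau]$ when $K=1$. Indeed, (3.3) reads $Dh=Ah+\langle ZS_k\sum_jS_j\rangle$. This shows first that $h$ is bounded, and then that the right side, like $D$, is Lipschitz.

Condition 5 replaces Condition 4 in Theorem 4 only. It holds, for example, for current status data with smooth $\phi_0$ from two sites, indicated by $Z$, that inspect uniformly on $[\zeta,\tau]$ and on $[t_1,\tau]$.

Let $W$ be two-sided standard Brownian motion. Define
$$
\gamma=E\max_y\{W(y)-y^2/2\}=0.99619\ldots,\qquad m(t)=\frac{2\gamma}3\Big\{\frac{\phi_0'(t)}{D(t)}\Big\}^{2/3};
$$
see Janson, Louchard and Martin-Löf (2010) for the value of $\gamma$. With $q(t,z)=\Lambda_0(t)e^{\beta_0^\top z}$ and $q_k=q(V_k,Z)$, put
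$$
\psi_k=\{Z-h(V_k)\}(1-q_k)-\frac{h'(V_k)}{\phi_0'(V_k)},
$$
where derivatives are taken almost everywhere. The bias is governed by
$$
B=\int_\zeta^\tau m(t)\,\Big\langle(\psi_k-\tilde\ell)S_k^2+\tfrac12q_kS_k\tilde\ell\Big\rangle(t)\,dt,\qquad b=\mathcal I^{-1}B.\tag{3.4}
$$

### 3.1 Properties of the oracle estimator

**Theorem 1.** *Under Conditions 1, 2 and 4, for any $r_n=o(n^{-1/3})$,*
$$
\sup_{|\beta-\beta_0|\le r_n}\big|\dot l_{pn}(\beta)-\mathbb P_n\tilde\ell+\mathcal I(\beta-\beta_0)-n^{-2/3}B\big|=\bar o(n^{-2/3}).
$$

**Theorem 2.** *Under Conditions 1–4,*
$$
\hat\beta-\beta_0=\mathcal I^{-1}\mathbb P_n\tilde\ell+n^{-2/3}b+\bar o(n^{-2/3}).\tag{3.5}
$$
*Moreover:*

*(a) $E\hat\beta-\beta_0=n^{-2/3}b+o(n^{-2/3})$.*

*(b) For $a\ne0$ and $\sigma_a^2=a^\top\mathcal I^{-1}a$, with $\Phi$ the standard normal distribution function, uniformly in $y$,*
$$
P\{\sqrt n\,a^\top(\hat\beta-\beta_0)\le\sigma_ay\}=\Phi(y)-n^{-1/6}\,\frac{a^\top b}{\sigma_a}\,\Phi'(y)+o(n^{-1/6}).
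$$

*(c) Let $\bar\beta$ be the average of $M\le n^C$ independent copies of $\hat\beta$, and let $b\ne0$. Then $\sqrt{Mn}(\bar\beta-\beta_0)\to N(0,\mathcal I^{-1})$ in distribution if and only if $M=o(n^{1/3})$.*

*The estimator $\hat\beta^{\rm jack}$ satisfies (3.5), (a) and (b) with $b$ replaced by zero.*

For current status data, let $\pi(t\mid z)$ be the conditional density of $V_1$. Let $E_t$ and $\operatorname{cov}_t$ refer to the law of $Z$ reweighted in proportion to $\pi(t\mid z)q(t,z)^2/(e^{q(t,z)}-1)$.

**Theorem 3.** *Let $K=1$, let Condition 1 hold, and let $\operatorname{cov}(Z)$ be nonsingular. Suppose that $\pi$ is bounded away from zero and infinity and has a bounded derivative in $t$. Then Conditions 2–4 hold and*
$$
B=\gamma\int_\zeta^\tau\phi_0'(t)^{2/3}D(t)^{1/3}\operatorname{cov}_t\Big\{Z,\ q(t,Z)-\frac{2\,\partial_t\log\pi(t\mid Z)}{3\phi_0'(t)}\Big\}dt.\tag{3.6}
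$$
*If $V_1$ is independent of $Z$, then $\beta_0^\top\mathcal Ib>0$ whenever $\beta_0\ne0$. In that case $b=\kappa\beta_0+O(|\beta_0|^2)$ as $\beta_0\to0$, where, with $\lambda_0=\Lambda_0'$,*
$$
\kappa=\gamma\,\frac{\int\lambda_0^{2/3}\Lambda_0\{\pi/(e^{\Lambda_0}-1)\}^{1/3}}{\int\Lambda_0^2\,\pi/(e^{\Lambda_0}-1)}>0.\tag{3.7}
$$

**Theorem 4.** *Under Conditions 1–3 and 5,*
$$
n^{2/3}\big(\hat\beta-\beta_0-\mathcal I^{-1}\mathbb P_n\tilde\ell\big)\stackrel d\longrightarrow\mathcal I^{-1}\Big(B-\sum_{j=1}^N\Delta_j\Xi_j\Big).
$$
*The $\Xi_j$ are independent, and $\Xi_j$ is distributed as the value at zero of the least concave majorant of*
$$
y\mapsto W(y)-\frac{\phi_0'(t_j)\,y^2}{2D(t_j\pm)},
$$
*where $\pm$ is the sign of $y$. The limit is not constant.*

Theorems 1 and 2 identify the cost of estimating the baseline. When $b\neq0$, the bias is of larger order than the $n^{-1}$ familiar from parametric models. It affects one-sided coverage at order $n^{-1/6}$, and it becomes a first-order effect in a meta-analysis of $n^{1/3}$ cohorts of size $n$.

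Theorem 3 gives the direction. Under independent inspection, a single nonzero coefficient is always biased away from zero, and small coefficients are all inflated by approximately the same factor $1+\kappa n^{-2/3}$. Dependent inspection can bias even a null effect. At $\beta_0=0$, (3.6) becomes
$$
B=-\frac{2\gamma}3\int(D/\phi_0')^{1/3}\,dE(Z\mid V_1=t).
$$
Thus a single irrelevant covariate whose mean increases with age at examination appears protective on average.

### 3.2 Properties of the penalized estimators

Now let $Z$ be the relevant part of a $p$-dimensional covariate, so that every component of $\beta_0$ is nonzero. Pak et al. (2024, Theorems 2 and 4) give conditions under which the penalized log profile likelihood, with tuning parameter $\theta_n$, has a local maximizer of the following kind.

**Proposition 1.** *Assume Conditions 1–4. Suppose that $(\check\beta^\top,0^\top)^\top$ is a local maximizer with probability tending to one, and that $\check\beta-\beta_0=O_P(n^{-1/2})$. Then*
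$$
\check\beta-\beta_0=\mathcal I^{-1}\big(\mathbb P_n\tilde\ell+n^{-2/3}B-v_n\big)+o_P(n^{-2/3}).
$$
*For SCAD and MCP with $\theta_n\to0$, $v_n=0$. For the adaptive lasso with initial estimator $\tilde\beta$, $v_{nj}=\theta_n\operatorname{sgn}(\beta_{0j})/|\tilde\beta_j|$.*

Thus SCAD and MCP inherit the full second-order term of the oracle. For the adaptive lasso with a consistent initial estimator, shrinkage is comparable to that term when $\theta_n$ is of order $n^{-2/3}$.

## 4. Numerical Illustration

Take current status data with $\Lambda_0(t)=t$ and independent inspection uniform on $[0.5,1.5]$. Quadrature in (3.7) gives $\kappa\approx1.46$. The second-order term then inflates small coefficients by 4.3% at $n=200$ and by 1.5% at $n=1000$.

We have run no new simulations. In the six-coefficient experiments of Pak et al. (2024), the $L_1$ norm of the oracle's mean exceeds that of the truth by 2.3% at $n=500$ and by 1.3% at $n=1000$, averaged over their four settings. These figures are compatible with our results but do not verify them. Their inspection density vanishes at the end of follow-up, contrary to Condition 2, and terms of order $n^{-1}$ also matter at these sample sizes.

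## 5. Discussion

We have found the leading bias of the interval-censored Cox NPMLE, shown that SCAD and MCP share it, and removed it with two additional fits.

Three questions remain. The first is the size of the remainder in (3.5), for which the central limit theorems of Durot and Tocquet (2003) and Kulikov and Lopuhaä (2008) suggest Gaussian fluctuations of order $n^{-5/6}$. The second is the sign of $\beta_0^\top B$ for designs with several inspections. The third concerns inspections that are not separated, where $D$ may be infinite and the order of the bias may change.

## Supplementary Material: Proofs of the Theoretical Results

As usual, we suppress measurability qualifications. Put
$$
c_n=n^{-1/8},\qquad u_n=n^{-1/5},\qquad a_-=\phi_0(\zeta)-c_n,\qquad a_+=\phi_0(\tau)+c_n.
$$
Let $\mathcal H_n$ be the convex set of functions $\delta$ such that $\phi_0+\delta$ is nondecreasing with values in $[a_-,a_+]$. Let $\mathcal H_n(R)=\{\delta\in\mathcal H_n:\|\delta\|\le Rn^{-1/3}\}$.

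For $|\beta-\beta_0|\le r_n$, write $\hat\phi=\hat\phi_\beta$ and let $\bar\phi$ be $\hat\phi$ clipped to $[a_-,a_+]$. Put $\hat\delta=\bar\phi-\phi_0$, $\hat x=x(\beta,\hat\phi)$ and $\bar x=x(\beta,\bar\phi)$. Every statement about these objects is uniform in $\beta$ and in the choice of $\hat\phi$. Abbreviate $\delta_k=\delta(V_k)$, and set
$$
X_n(\delta;\xi)=\mathbb P_n\sum_k\xi_k\delta_k,\qquad X_n(\delta)=X_n(\delta;S).
$$

We record three elementary facts. First, the derivatives of $\ell$ up to order four are uniformly bounded near $x^0$, and
$$
\ell_{jk}=(1-e^{x_k})\ell_kI(j=k)-\ell_j\ell_k.\tag{S1}
$$
In particular, $\ell_{jk}\ge0$ for $j\ne k$, and $E\{\ell_{jk}(x^0)+S_jS_k\mid Z,K,V\}=0$.

Second, for any bounded $g$ on $[-\infty,\infty]$, the function $\hat\phi+\epsilon g(\hat\phi)$ is nondecreasing on the observed times for small $|\epsilon|$. Hence
$$
\mathbb P_n\sum_kg\{\hat\phi(V_k)\}\ell_k(\hat x)=0.\tag{S2}
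$$

Third, if $\phi$ is nondecreasing and $\int\min\{1,(\phi-\phi_0)^2\}=O(n^{-2/3})$, then for large $n$,
$$
\phi\ge\phi_0-Cu_n\ \text{ on }[\zeta+u_n,\tau],\qquad\phi\le\phi_0+Cu_n\ \text{ on }[\zeta,\tau-u_n].\tag{S3}
$$
Otherwise $|\phi-\phi_0|\ge u_n$ on an interval of length $u_n$, whereas $u_n^3\gg n^{-2/3}$. It follows that $\sup|\delta|\le2c_n$ on $\mathcal H_n(R)$ for large $n$.

### S.1 Proof of Theorem 1

The theorem follows from five lemmas. The first four use only Conditions 1 and 2.

Call a sequence of classes *regular* if, uniformly in $n$, the classes are bounded and have $L_2(P)$ bracketing entropy at most $C/\epsilon$. Bounded monotone functions have this entropy (van der Vaart and Wellner, 1996, Theorem 2.7.5; cited below as VW). Therefore a bounded function of the observation that is uniformly Lipschitz in $\beta,\phi(V_1),\dots,\phi(V_K)$ generates a regular class, as $\beta$ ranges over a bounded set and $\phi$ over bounded monotone functions. Bounded sums and products preserve regularity. This covers every class to which we apply the next lemma.

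**Lemma 1.** *Let $\mathcal F_n$ be regular and bounded by $k_n$. For fixed $R>0$, let $\mathcal F_n(R)=\{f\in\mathcal F_n:Pf^2\le R^2n^{-2/3}\}$.*

*(a) The supremum of $(\mathbb P_n-P)f$ over any nonrandom subclass of $\mathcal F_n(R)$ differs from its mean by $\bar o(n^{-2/3})$.*

*(b) W.o.p., $\sup_{\mathcal F_n(R)}|(\mathbb P_n-P)f|\le C(\sqrt R+k_n/R)n^{-2/3}$, with $C$ independent of $R$.*

*(c) If $k_n\to0$ and a random $\hat f\in\mathcal F_n$ satisfies $P\hat f^2=\bar o(n^{-2/3})$, then $(\mathbb P_n-P)\hat f=\bar o(n^{-2/3})$.*

*Proof.* The bracketing integral up to radius $\rho$ is $O(\sqrt\rho)$. Lemma 3.4.2 of VW therefore bounds the expected supremum at that radius by $C\{\sqrt{\rho/n}+k_n/(n\rho)\}$, which is (b) in mean.

Let $Y$ be a supremum of sums of $n$ independent centered terms, bounded by one and with variances at most $\rho^2$. Talagrand's inequality, in the form of Klein and Rio (2005), states that
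$$
P(|Y-EY|\ge y)\le2\exp\{-y^2/(2n\rho^2+4EY+3y)\}.
$$
Here $n\rho^2$ and $EY$ are $O(n^{1/3})$, so $y=\epsilon n^{1/3}$ gives (a) and (b). Part (c) follows from (b) with $R$ arbitrarily small. ∎

The function $\hat\phi$ can be infinite near the endpoints. The next lemma shows that clipping it is harmless.

**Lemma 2.** *There is an $R$ such that, w.o.p., $\hat\delta\in\mathcal H_n(R)$, $\hat\phi$ satisfies (S3), and*
$$
\mathbb P_n\ell(\bar x)\ge l_{pn}(\beta)-Cn^{-7/10},\qquad\mathbb P_n\sum_k|\ell_k(\hat x)-\ell_k(\bar x)|\le Cn^{-7/10}.\tag{S4}
$$

*Proof.* Let $L=\exp\ell\{x(\beta,\phi)\}$, with true value $L_0\ge c$ and fitted value $\hat L$. Comparing $\hat\phi$ with $\phi_0$, then using Taylor's formula in $\beta$ and Hoeffding's inequality, gives $\mathbb P_n\log(\hat L/L_0)\ge-n^{-2/3}$ w.o.p. By concavity of the logarithm, the same bound holds for $(\hat L+L_0)/2$.

The square root of $(L+L_0)/2$ is Lipschitz in $\beta$ and in the values of the bounded monotone function $1/(1+e^{-\phi})$. These densities therefore have Hellinger bracketing entropy at most $C/\epsilon$. For such a class and large $R$, Theorem 1 of Wong and Shen (1995) applies. It says that, outside an event of probability $4\exp(-cR^2n^{1/3})$, every member at Hellinger distance at least $Rn^{-1/3}$ from $L_0$ has average log likelihood ratio below $-cR^2n^{-2/3}$.

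So $(\hat L+L_0)/2$ is within $Cn^{-1/3}$ of $L_0$ w.o.p. Summing cell probabilities gives $P\sum_k\{F(\hat x_k)-F(x_k^0)\}^2\le Cn^{-2/3}$. Hence $\int\min\{1,(\hat\phi-\phi_0)^2\}\le Cn^{-2/3}$, which proves the first two claims.

By (S3), the sets $E_-=\{\hat\phi<a_-\}$ and $E_+=\{\hat\phi>a_+\}$ lie within $u_n$ of $\zeta$ and $\tau$, respectively. Only $V_1$ can fall in $E_-$, and only $V_K$ in $E_+$. By (S2),
$$
\sum_{i:V_{i1}\in E_-}\ell_1(\hat x_i)=0,\qquad\sum_{i:V_{iK_i}\in E_+}\ell_{K_i}(\hat x_i)=0.\tag{S5}
$$
If $V_1\in E_-$, then $\hat x_1\le x_1^0-c_n/2$ and $\hat x_2\ge x_2^0-Cu_n$. The function $\ell_1$ is nonincreasing in $x_1$ and nondecreasing in $x_2$. Also $\ell_{11}\le-c$ near $x^0$ when $J=0$. Thus
$$
\ell_1(\hat x)\ge S_1+cc_nI(J=0)-Cu_n.
$$
The right side is bounded, does not involve $\beta$, and has conditional mean at least $c'c_n$ given $(Z,K,V)$.

Condition on all $(Z_i,K_i,V_i)$ and order the subjects by $V_{i1}$. By Hoeffding's inequality, the first $k$ of these lower bounds have a nonpositive sum with probability at most $\exp(-ckc_n^2)$. Since $n^{3/10}c_n^2=n^{1/20}$, a union bound and (S5) show that, w.o.p., at most $n^{3/10}$ subjects are inspected in $E_-$. The same holds for $E_+$, where $\ell_K(\hat x)\le S_K-cc_nI(J=K)+Cu_n$.

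Since $\ell(\hat x)\le0$ and $\ell(\bar x)\ge-C$, the first part of (S4) follows. For the second part, every $\ell_k(\bar x)$ is bounded. If $0<J<K$, then (S3) keeps $F(\hat x_{J+1})-F(\hat x_J)$ away from zero, so $\ell_k(\hat x)$ is bounded. If $J=0$, then $0\le\ell_1\le1$. If $J=K$, then $\ell_K(\hat x)=-e^{\hat x_K}$ is bounded unless $V_K\in E_+$. By (S5), these last negative terms are balanced by at most $n^{3/10}$ bounded positive terms. ∎

Suppose that one imposes a fixed upper bound on $\Lambda$ exceeding $\Lambda_0(\tau)$, as is common for current status data. Then the second sum in (S5) is nonnegative, which is all the proof uses, and (S2) holds up to $O(n^{-7/10})$. Our results therefore also cover that version of the NPMLE.

**Lemma 3.** *Let $\xi$ be a centered mark and $\sigma^2=\langle\xi_k^2\rangle$. Let $w,\omega$ be bounded measurable functions with $\omega\ge c$, and define*
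$$
G_n(\delta)=X_n(\delta;\xi)+n^{-1/3}\int w\delta-\frac12\int\omega\delta^2 .
$$
*The maximum of $G_n$ on $\mathcal H_n$ is attained. For some $R$, all maximizers lie in $\mathcal H_n(R)$ w.o.p. Moreover,*
$$
n^{2/3}\max_{\mathcal H_n}G_n=\int\Big\{\frac{w^2}{2\omega}+\gamma\,\frac{(\sigma^2\phi_0')^{2/3}}{\omega^{1/3}}\Big\}+\bar o(1).\tag{S6}
$$

*Proof. Localization.* By Lemma 1(b), for large $R$ we have, w.o.p., $n^{2/3}G_n\le CR-cR^2<0$ wherever $\|\delta\|=Rn^{-1/3}$. As $G_n$ is concave and $G_n(0)=0$, it is then negative outside $\mathcal H_n(R)$.

*Level sets.* This step is a form of the inverse process method of Groeneboom (1985). Call $[t,\tau]$ and $(t,\tau]$ upper intervals with endpoint $t$. For a level $a\in[a_-,a_+]$ and an upper interval $U$, let $\iota=1_U-1_{\{\phi_0>a\}}$ and
$$
H_a(U)=X_n(\iota;\xi)+\int\iota\,\{n^{-1/3}w-(a-\phi_0)\omega\},\qquad M_n(a)=\max_UH_a(U)\ge0.
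$$
When $U=\{\phi_0+\delta>a\}$, the integrals of $\iota$ and $(a-\phi_0)\iota$ over $a$ are $\delta$ and $\delta^2/2$. Hence
$$
G_n(\delta)=\int_{a_-}^{a_+}H_a(\{\phi_0+\delta>a\})\,da.
$$
For $U\subset U'$, the difference $H_a(U')-H_a(U)$ is nonincreasing in $a$. So the largest maximizers $U_a$ decrease with $a$. The function $a_-+\int_{a_-}^{a_+}1_{U_a}da$ then attains
$$
\max_{\mathcal H_n}G_n=\int_{a_-}^{a_+}M_n(a)\,da.\tag{S7}
$$

*The mean.* Let $t_a$ be the endpoint of $\{\phi_0>a\}$. Write the endpoint of $U$ as $t_a+n^{-1/3}y$, and put $W_n(y)=n^{2/3}X_n(\iota;\xi)$. Almost surely, including or excluding the endpoint changes $W_n$ by only $O(n^{-1/3})$.

For $|y|\le Y$, the functions $\sum_k\xi_k\iota(V_k)$ lie in a finite sum of VC classes whose envelope has second moment at most $CYn^{-1/3}$. Theorem 2.14.1 of VW and Condition 1 give, uniformly in $a$ and $n$,
$$
E\sup_{|y|\le Y}W_n(y)^2\le CY,\qquad n^{2/3}H_a(U)\le|W_n(y)|+C-cy^2.\tag{S8}
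$$
Splitting the range of $|y|$ at the points $2^j\sqrt z$ and applying Markov's inequality yields $P\{n^{2/3}M_n(a)>z\}\le Cz^{-3/2}$. Similarly, a maximizer has $|y|>Y$ with probability $O(Y^{-3})$.

For almost every $a$ in the range of $\phi_0$, the point $t_a$ is a differentiability point of $\phi_0$ and a Lebesgue point of $\sigma^2$, $w$ and $\omega$. An interval shorter than $\eta$ contains at most one inspection per subject, so the covariance of $W_n$ tends to that of $\sigma(t_a)W$. The rescaled envelopes are $O(n^{1/6})$, and increments have variance at most $C|y-y'|$. Theorem 2.11.22 of VW thus gives weak convergence on compact sets. Consequently
$$
n^{2/3}M_n(a)\stackrel d\longrightarrow\max_y\{\sigma W(y)-wy-\omega\phi_0'y^2/2\},
$$
with all coefficients evaluated at $t_a$.

By completing the square and Brownian scaling, this limit has mean $w^2/(2\omega\phi_0')+\gamma\sigma^{4/3}(\omega\phi_0')^{-1/3}$. The tail bound gives convergence of the means and permits dominated convergence in (S7). Substituting $a=\phi_0(t)$ shows that $n^{2/3}E\max G_n$ tends to the integral in (S6).

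*Concentration.* On $\mathcal H_n(R)$, the nonrandom part of $n^{2/3}G_n$ is bounded. Cover $\mathcal H_n(R)$ by $O(1/\epsilon)$ nonrandom subsets, on each of which that part varies by at most $\epsilon$. Applying Lemma 1(a) to each subset shows that, w.o.p., $n^{2/3}\max G_n$ is within $2\epsilon$ of a nonrandom number. Since $0\le\max G_n\le C$ always, that number is within $2\epsilon+o(1)$ of the mean. ∎

**Lemma 4.** *For every bounded measurable $w$, centered mark $\chi$, and compact operator $A'$ on $L_2$,*
$$
\int w\hat\delta=\bar o(n^{-1/3}),\qquad\|A'\hat\delta\|=\bar o(n^{-1/3}),\tag{S9}
$$
$$
n^{2/3}\int w\hat\delta^2=\int wm+\bar o(1),\qquad n^{2/3}X_n(\hat\delta;\chi)=2\int m\langle\chi_kS_k\rangle+\bar o(1).\tag{S10}
$$

*Proof.* Let $G_n^0(\delta)=X_n(\delta)-\frac12\int D\delta^2$. We first prove the claims for any random $\delta\in\mathcal H_n(R)$ satisfying
$$
G_n^0(\delta)\ge\max G_n^0-\bar o(n^{-2/3}).\tag{S11}
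$$
For bounded $w_1,w_2$, put
$$
T_n(\delta)=X_n(\delta;\chi)+n^{-1/3}\int w_1\delta+\int w_2\delta^2.
$$
For small $|\epsilon|$, the function $G_n^0+\epsilon T_n$ is the criterion of Lemma 3 with $(\xi,w,\omega)=(S+\epsilon\chi,\ \epsilon w_1,\ D-2\epsilon w_2)$. Let $v(\epsilon)$ be the corresponding limit in (S6). Then (S11) gives
$$
\epsilon\,n^{2/3}T_n(\delta)\le v(\epsilon)-v(0)+\bar o(1).
$$
Using both signs of $\epsilon$ and letting $\epsilon\to0$,
$$
n^{2/3}T_n(\delta)=v'(0)+\bar o(1)=\int m\{2\langle\chi_kS_k\rangle+w_2\}+\bar o(1).
$$
This proves (S10) and the first part of (S9). Since $\|\delta\|\le Rn^{-1/3}$, a finite net makes that first part uniform over relatively compact sets of $w$ in $L_2$. This gives the second part.

It remains to verify (S11) for $\hat\delta$. Let $\tilde\delta$ maximize $G_n^0$. It is a version of the "toy estimator" that Groeneboom (1996) compared pointwise with the NPMLE in the model without covariates. For $\delta\in\mathcal H_n(R)$, let
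$$
f=\ell\{x(\beta,\phi_0+\delta)\}-\ell\{x(\beta,\phi_0)\}-\sum_kS_k\delta_k.
$$
Then $|f|\le Cc_n\sum_k|\delta_k|$, so Lemma 1(c) applies uniformly. Taylor's formula and (S1) give $Pf=-\frac12Q(\delta,\delta)+O(r_n\|\delta\|+c_n\|\delta\|^2)$. Therefore
$$
\mathbb P_n\ell\{x(\beta,\phi_0+\delta)\}-\mathbb P_n\ell\{x(\beta,\phi_0)\}=X_n(\delta)-\tfrac12Q(\delta,\delta)+\bar o(n^{-2/3}).
$$
Apply this to $\hat\delta$ and $\tilde\delta$, and put $u=\hat\delta-\tilde\delta$. By (S4) and (3.1),
$$
\Big\{X_n(u)-\int D\tilde\delta u\Big\}+\int uA\tilde\delta-\tfrac12Q(u,u)\ge-\bar o(n^{-2/3}).
$$
The term in braces is nonpositive, because $\tilde\delta$ maximizes $G_n^0$ on a convex set. The middle term is $\bar o(n^{-2/3})$, by (S9) for $\tilde\delta$. Hence the term in braces and $Q(u,u)$ are both $\bar o(n^{-2/3})$. By (3.2), so is $\int Du^2$. Finally, $G_n^0(\hat\delta)-G_n^0(\tilde\delta)$ equals the term in braces minus $\frac12\int Du^2$, which proves (S11). ∎

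For $\chi=S$, the factor 2 in (S10) corresponds to the known relation between the degrees of freedom and the risk of isotonic regression (Meyer and Woodroofe, 2000; Groeneboom, 2011, Lemma 2.4).

Under Condition 4, set $h_c=h$. Following Huang (1996), let $g=h_c\circ\phi_0^{-1}$, extended continuously by constants outside the range of $\phi_0$. Put $e_k=Z-h(V_k)$ and
$$
\Psi=\sum_k\big[e_k-g\{\bar\phi(V_k)\}+g\{\phi_0(V_k)\}\big]\ell_k(\bar x).
$$

**Lemma 5.** *Under Conditions 1, 2 and either 4 or 5,*
$$
\mathbb P_n\Psi=\mathbb P_n\tilde\ell-\mathcal I(\beta-\beta_0)+n^{-2/3}B+\bar o(n^{-2/3}).
$$

*Proof.* Let $\dot g=h'/\phi_0'$ and $\varrho=g(\bar\phi)-g(\phi_0)-\dot g\hat\delta$. Because $g$ is Lipschitz, there are uniformly bounded functions $w_\epsilon$, tending to zero almost everywhere as $\epsilon\to0$, such that $|\varrho|\le w_\epsilon|\hat\delta|$ whenever $\sup|\hat\delta|\le\epsilon$. Applying (S10) with $w=w_\epsilon^2$ gives $\|\varrho\|=\bar o(n^{-1/3})$.

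Write $\dot g_k=\dot g(V_k)$ and $\varrho_k=\varrho(V_k)$. With derivatives of $\ell$ evaluated at $x^0$, define
$$
\Gamma=\sum_{j,k}e_j\ell_{jk}Z^\top,\qquad\chi_k=\sum_je_j\ell_{jk}-\dot g_kS_k,\qquad\Theta_{kl}=\tfrac12\sum_je_j\ell_{jkl}-\dot g_k\ell_{kl}.
$$
By (S1), $\chi_k=(\psi_k-\tilde\ell)S_k$. By (S1) and (3.3), $\chi$ is centered and $P\Gamma=-\mathcal I$. Taylor's formula gives
$$
\Psi=\tilde\ell+\Gamma(\beta-\beta_0)+\sum_k\chi_k\hat\delta_k+\hat f,
$$
where, with $\delta_*=\sum_k|\hat\delta_k|$,
$$
\hat f=-\sum_k\varrho_kS_k+\sum_{k,l}\Theta_{kl}\hat\delta_k\hat\delta_l+O\Big(\delta_*\sum_k|\varrho_k|+r_n\delta_*+r_n^2+\delta_*^3\Big).
$$
The function $\hat f$ belongs to a regular class bounded by $Cc_n$, and $P|\hat f|^2=\bar o(n^{-2/3})$. By Lemma 1(c), $\mathbb P_n\hat f=P\hat f+\bar o(n^{-2/3})$.

In $P\hat f$, the first sum contributes zero and the remainder contributes $\bar o(n^{-2/3})$. Since $\Theta_{kl}=0$ for $|k-l|>1$, the terms with $k\ne l$ contribute, in each component, $\int\hat\delta A'\hat\delta$ for an operator $A'$ with bounded kernel. This is $\bar o(n^{-2/3})$ by (S9). Also $(\mathbb P_n-P)\Gamma(\beta-\beta_0)=\bar o(n^{-2/3})$ by Hoeffding's inequality. Now (S10) yields the asserted expansion, with $B$ replaced by
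$$
\int m\,\langle2\chi_kS_k+\Theta_{kk}\rangle.
$$

To identify this constant, put $\rho_k=1-q_k$. From (S1) and its derivative,
$$
\ell_{kk}=\rho_kS_k-S_k^2,\qquad\sum_je_j\ell_{jkk}=-e_kq_kS_k+(\rho_k-2S_k)(e_k\rho_k-\tilde\ell)S_k.
$$
The mark $\tilde\ell S_k$ is centered, and so is $S_k$ times any bounded function of $(Z,K,V)$. Dropping such terms gives $\langle\Theta_{kk}\rangle=\langle-\chi_kS_k+\frac12q_kS_k\tilde\ell\rangle$. The constant is therefore (3.4). ∎

Under Condition 4, $\Psi=\sum_k[Z-g\{\hat\phi(V_k)\}]\ell_k(\bar x)$, because $g(\bar\phi)=g(\hat\phi)$. By (2.1), (S2) and (S4), $\dot l_{pn}(\beta)=\mathbb P_n\Psi+O(n^{-7/10})$ w.o.p. Theorem 1 now follows from Lemma 5. ∎

### S.2 Proof of Theorem 2

Take $r_n=n^{-2/5}$. W.o.p., $|\mathbb P_n\tilde\ell|\le n^{-1/2}\log n$, so Theorem 1 gives $(\beta-\beta_0)^\top\dot l_{pn}(\beta)<0$ on the sphere $|\beta-\beta_0|=r_n$. By concavity, maximizers exist and all lie inside this sphere. Setting $\dot l_{pn}(\hat\beta)=0$ in Theorem 1 gives (3.5).

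The remainder in (3.5) is always $O(n)$, so taking expectations gives (a). The Berry–Esseen error for the linear term is $O(n^{-1/2})$, which gives (b). A union bound makes (3.5) hold simultaneously for the $M$ copies. Hence $\sqrt{Mn}(\bar\beta-\beta_0)$ is the sum of an asymptotically $N(0,\mathcal I^{-1})$ term and $\sqrt Mn^{-1/6}\{b+o_P(1)\}$, which gives (c).

Finally, (3.5) for the two half-samples gives
$$
(\hat\beta^{(1)}+\hat\beta^{(2)})/2-\beta_0=\mathcal I^{-1}\mathbb P_n\tilde\ell+2^{2/3}n^{-2/3}b+\bar o(n^{-2/3}).
$$
Substitution in (2.2) cancels $b$ and leaves the linear term unchanged. ∎

### S.3 Proof of Theorem 3

Let $\nu=F'^2/\{F(1-F)\}$, and evaluate $\nu$ and $\nu'$ at $\phi_0(t)+\beta_0^\top Z$. Thus $\nu=q^2/(e^q-1)$. Given $Z$ and $V_1=t$, direct calculation gives
$$
E(S_1^2\mid Z,V_1)=\nu,\qquad E(S_1^3\mid Z,V_1)=2(1-q)\nu-\nu'.
$$
It follows that $D=E(\pi\nu)$, $h(t)=E_tZ$ and $\mathcal I=\int D\operatorname{cov}_t(Z)\,dt$. Conditions 2–4 follow.

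Put $e=Z-h(t)$, so that $\tilde\ell=eS_1$ and $E(\pi e\nu)=0$. The angle bracket in (3.4) then equals
$$
E\big[\pi\{e\nu'-(h'/\phi_0')\nu+\tfrac32qe\nu\}\big].
$$
Differentiating $E(\pi e\nu)=0$ in $t$ gives
$$
E[\pi\{e\nu'-(h'/\phi_0')\nu\}]=-E(e\nu\,\partial_t\pi)/\phi_0',
$$
and (3.6) follows.

Under independence,
$$
\beta_0^\top B=\gamma\int\phi_0'^{\,2/3}D^{1/3}\Lambda_0\operatorname{cov}_t\{\beta_0^\top Z,\exp(\beta_0^\top Z)\}\,dt.
$$
This is positive for $\beta_0\neq0$, because $\beta_0^\top Z$ is not constant and the exponential is strictly increasing. As $\beta_0\to0$, with $\Sigma=\operatorname{cov}(Z)$, we have uniformly in $t$
$$
\operatorname{cov}_t(Z,q)=\Lambda_0\Sigma\beta_0+O(|\beta_0|^2),\quad\operatorname{cov}_t(Z)=\Sigma+O(|\beta_0|),\quad D=\frac{\pi\Lambda_0^2}{\exp(\Lambda_0)-1}+O(|\beta_0|).
$$
These expansions give (3.7). ∎

### S.4 Proof of Theorem 4

For an upper interval $U$, let $Y(U)=\mathbb P_n\sum_k1_U(V_k)\ell_k(\hat x)$. Raising $\hat\phi$ on $U$ preserves monotonicity, so $Y(U)\le0$. By (S2), equality holds when $U$ is $\{\hat\phi>a\}$ or $\{\hat\phi\ge a\}$. By (2.1), (S2) and (S4), w.o.p.,
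$$
\dot l_{pn}(\beta)=\mathbb P_n\Psi+\sum_j\Delta_jY\{(t_j,\tau]\}+O(n^{-7/10}).\tag{S12}
$$

*Local expansion.* Fix $j$ and put $U^0=(t_j,\tau]$. Consider only intervals $U$ whose endpoint $t$ satisfies $|t-t_j|\le c_n$, and write $\iota=1_U-1_{U^0}$. Let $f=\sum_k\iota(V_k)\{\ell_k(\bar x)-S_k\}$, so that $|f|\le Cc_n$. Since $\ell_k$ depends only on $x_{k-1},x_k,x_{k+1}$, Condition 2 gives
$$
Pf^2\le C\Big(\int_{t_j-c_n}^{t_j+c_n}\hat\delta^2+c_n\|\hat\delta\|^2+r_n^2\Big)=\bar o(n^{-2/3}).
$$
The last step uses (S10) on arbitrarily short fixed intervals. The same bound controls the Taylor remainder in $Pf$, so
$$
Pf=-Q(\iota,\hat\delta)+O(r_n|t-t_j|)+\bar o(n^{-2/3}).
$$
Condition 5 and (S9) give $A\hat\delta=\bar o(n^{-1/3})$ uniformly within $c_n$ of $t_j$. There $\hat\delta=\hat\phi-\phi_0$, by (S3). Hence Lemma 1(c) and (S4) show that
$$
H(a,U):=Y(U)-Y(U^0)+\int\iota(\hat\phi-a)D
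$$
satisfies, uniformly in $a$, $U$ and $\beta$,
$$
H(a,U)=X_n(\iota)+\int\iota(\phi_0-a)D+o_P(1)\{n^{-2/3}+(t-t_j)^2\}.\tag{S13}
$$

*A minimax identity.* We claim that
$$
-Y(U^0)=\min_a\max_UH(a,U).\tag{S14}
$$
Let $a^*=\hat\phi(t_j)$. Since $\iota(\hat\phi-a^*)\le0$ and $Y(U)\le0$, we have $H(a^*,U)\le-Y(U^0)$ for every $U$.

Conversely, choose $U=\{\hat\phi\ge a^*\}$ if $a\le a^*$, and $U=\{\hat\phi>a^*\}$ otherwise. By (S3), both have endpoints within $Cu_n<c_n$ of $t_j$. For this choice $Y(U)=0$ and $\iota(\hat\phi-a)\ge0$, so $H(a,U)\ge-Y(U^0)$. This proves (S14).

*The limit.* Put $y=-n^{1/3}\int\iota D$, $a=\phi_0(t_j)+n^{-1/3}z$ and $W_{nj}(y)=n^{2/3}X_n(\iota)$. Then (S13) becomes
$$
n^{2/3}H=W_{nj}(y)+zy-\frac{\phi_0'(t_j)y^2}{2D(t_j\pm)}+o_P(1)(1+y^2).
$$
As in Lemma 3, the $W_{nj}$ converge jointly on compact sets to standard Brownian motions. These are independent, because (3.1) makes the cross-covariances $O(n^{-1/3})$.

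Taking $y=\pm1$ shows that the maximum over $y$ is at least $|z|-O_P(1)$. By the moment bound in (S8), the maximum and its location are $O_P(1)$ uniformly for bounded $z$. Both optimizations in (S14) can therefore be restricted to compact sets with probability arbitrarily close to one. The continuous mapping theorem gives
$$
-n^{2/3}Y(U^0)\stackrel d\longrightarrow\min_z\max_y\Big\{W(y)-\frac{\phi_0'(t_j)y^2}{2D(t_j\pm)}+zy\Big\}=\Xi_j,
$$
jointly in $j$, with the left side depending on $\beta$ only through a uniform $o_P(1)$ term.

Combining this with (S12) and Lemma 5, and locating $\hat\beta$ as in Section S.2, proves the convergence. Finally, $\Xi_j$ is finite and $\Xi_j\ge\{W(1)+W(-1)\}/2-C$, so it is not constant. By independence, neither is the limit. ∎

### S.5 Proof of Proposition 1

On the subspace of the relevant coefficients, the full log profile likelihood equals $l_{pn}$. With probability tending to one, $\check\beta$ has the signs of $\beta_0$ and its components are bounded away from zero. Stationarity then gives $\dot l_{pn}(\check\beta)=v_n$, since the SCAD and MCP penalties are constant beyond a fixed multiple of $\theta_n$. Apply Theorem 1 with $r_n=n^{-2/5}$. ∎
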